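# Optimized Control of Multiplex Networks: Exact Solutions Below the Pairing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex network describes one set of entities through several layers of interactions, and steering it calls for a small set of driver nodes that serves every layer. Zheng and Zhang showed that, for two uncoupled layers, cross-layer augmenting paths (CLAPs) find a minimum union of driver sets in polynomial time. With three layers the problem is NP-hard. We give an exact algorithm for any number of layers and unit node costs. One maximum matching yields the cheapest design in which each actuator performs at most two tasks; let $p$ be the amount by which its cost exceeds the true optimum. Our randomized algorithm finds a minimum union with high probability, in time $64^p$ times a polynomial and in polynomial space. The duplex problem always has $p=0$, and the time stays polynomial when $p$ is logarithmic, however large the driver budgets are. The result also covers inter-layer edges and the accessibility condition for dedicated inputs. Under the randomized Exponential Time Hypothesis, the factor $64^p$ cannot be replaced by $2^{o(p)}$, even for three uncoupled layers with self-loops allowed.

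## 1 Introduction

Network control asks where external signals must enter a complex system so that its state can be steered at will. When only the wiring is known, structural controllability turns this question into graph theory [2], [3]. Liu, Slotine and Barabási identified the driver nodes with the nodes left unmatched by a maximum matching [4]. If each input acts on a single variable, every variable must also be reachable from an input. For one layer, this version is polynomial as well [5], [6].

Many systems have several layers on the same nodes, and a node that has been equipped once can serve as a driver in all of them [7]. The cost is then the size of the union of the layers' driver sets. Zheng and Zhang [1] studied this Minimum Union Driver Set (MinUDS) problem for two layers. Their CLAP-or-Optimal theorem says that a configuration is optimal exactly when it has no cross-layer augmenting path, and it gives a polynomial algorithm. They named the extension to more layers as an open direction.

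Matroid theory explains why two layers are special. Minimizing a union of bases is equivalent to matroid intersection [8], which is polynomial for two matroids and NP-hard for three. Two layers joined by inter-layer edges lead to gammoid parity, which reduces to matching [9]. For more layers, the greedy algorithm gives a logarithmic approximation [8], [10].

Exact algorithms beyond two layers come from parameterized complexity. Determinantal methods [11], [12] handle two constraints in polynomial time and pay exponentially for the ranks of the others. For MinUDS, that exponent is the total driver budget of all but two layers. Another thread measures the saving over an easy bound. Set Cover is fixed-parameter tractable in the saving over the number of elements [13]. Closest to our work, Eiben, Koana and Wahlström [14] used linear delta-matroids to show that packing edges and triangles is fixed-parameter tractable above the matching number. The pieces in that theorem have at most three elements, whereas a driver may be shared by arbitrarily many layers.

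We measure an instance by its *gap* $p$, the number of actuators lost when each may perform at most two tasks. A task is to drive one layer or, when accessibility is required, to reach one source component. Our contributions, all for unit node costs, are as follows.

- **An optimality criterion for any number of layers.** A design built from pairs is globally optimal if and only if it has no *branched CLAP*. This can be tested in deterministic polynomial time (Theorem 1).
- **An exact algorithm that is exponential only in the gap.** A randomized algorithm finds an optimum in time $64^p(NL)^{O(1)}$ for $N$ nodes and $L$ layers (Theorem 3). It applies equally to unweighted Set Cover below the edge-cover bound. To our knowledge, fixed-parameter tractability in this gap was not previously known for unrestricted numbers of layers or set sizes.
- **A lower bound of the same order.** Under the randomized Exponential Time Hypothesis, the exponent cannot be $o(p)$ (Theorem 4).

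The main new step is an algebraic identity (Lemma 5). It expresses a sum over partitions with parts of arbitrary size through one Pfaffian.

## 2 Preliminaries and Problem Definition

We first fix the control model and then restate its objective as a partition problem.

### 2.1 Foundational Concepts

A multiplex network has a set $V$ of $N$ nodes and $L\ge2$ layers. Node $v$ has a *copy* $(v,\ell)$ in each layer $\ell$. Directed edges join copies, and self-loops are allowed. The network is *uncoupled* if every edge stays within one layer.

**Definition 1 (Bipartite Representation and Drivers).** Each copy $s$ has a *tail* $s^+$ and a *head* $s^-$. An edge $s\to t$ is represented by $\{s^+,t^-\}$. For a matching $M$ of this bipartite graph, let $D_\ell(M)$ be the set of nodes $v$ with $(v,\ell)^-$ unmatched, and let $U(M)=\bigcup_\ell D_\ell(M)$.

In an uncoupled network, a maximum matching consists of one maximum matching per layer. The number of drivers it leaves in layer $\ell$ is the *budget* $k_\ell$.

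| Symbol | Meaning |
|---|---|
| $U^\star$ | An optimal set of driver nodes |
| $(W,\mathcal F)$ | Set system of the network |
| $\mathrm{opt}(X)$ | Fewest blocks that partition $X\subseteq W$ |
| $\mathrm{pair}(X)$ | The same, using blocks of size at most two |
| $\mathrm{gap}(X)$ | $\mathrm{pair}(X)-\mathrm{opt}(X)$ |
| $p$ | $\mathrm{gap}(W)$ |
| $\beta$ | Number of cyclic roots |

### 2.2 Problem Formulation

**Problem 1 (MinUDS).** Minimize $|U(M)|$ over all maximum matchings $M$.

Augmenting a matching never unmatches a head. Problem 1 therefore asks for a smallest $U\subseteq V$ with the following property.

**(M)** Some matching covers all heads of all nodes outside $U$.

Suppose now that every copy of every node in $U$ receives its own input, and no other copy is actuated. The system is structurally controllable if and only if (M) holds together with the following condition [2], [3].

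**(A)** Every strongly connected component with no incoming edge contains a copy of a node of $U$.

**Problem 2 (Dedicated MinUDS).** Find a smallest $U$ satisfying (M) and (A).

Call a component with no incoming edge a *cyclic root* if its tails and heads can be perfectly matched. In every other such component, each matching misses a head, so (M) already forces a driver there. Thus (A) matters only for the $\beta$ cyclic roots. For Problem 1 we ignore roots and put $\beta=0$.

**Remark 1 (Larger budgets).** The problem of [1] is Problem 1 for two uncoupled layers, except that [1] also permits prescribed budgets $k'_\ell$ with $k_\ell\le k'_\ell\le N$. For any number of uncoupled layers, the optimum then becomes $\max\{|U^\star|,k'_1,\dots,k'_L\}$. This value is clearly a lower bound. To attain it, enlarge $U^\star$ to this size and delete matching edges at its heads until each budget is met.

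### 2.3 An Equivalent Objective: Minimizing the Number of Blocks

Let $W$ consist of all tails, all heads, and one new element for each cyclic root. The *hub* $K_v$ of a node $v$ consists of its $L$ heads and the elements of those cyclic roots that contain a copy of $v$. Let $\mathcal F$ consist of the hubs, the edges $\{s^+,t^-\}$ and the singletons $\{s^+\}$.

The next definition applies to any finite set system $(W,\mathcal F)$ whose members cover $W$. Throughout, $n=|W|+|\mathcal F|$.

**Definition 2 (Plans and Gap).** A *block* is a nonempty subset of a member of $\mathcal F$. It is *large* if it has at least three elements. A *plan* of $X\subseteq W$ is a partition of $X$ into blocks, and a *pair plan* is a plan with no large block. Their minimum sizes are $\mathrm{opt}(X)$ and $\mathrm{pair}(X)$. We put
$$\mathrm{gap}(X)=\mathrm{pair}(X)-\mathrm{opt}(X),\qquad p=\mathrm{gap}(W).$$

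Let $H$ be the graph of two-element blocks, and let $\nu$ denote matching number. Then $\mathrm{pair}(X)=|X|-\nu(H[X])$, so a minimum pair plan can be found in polynomial time [15].

**Proposition 1 (Equivalence of Objectives).** For either problem, $\mathrm{opt}(W)=LN+|U^\star|$. An optimal plan yields an optimal solution in polynomial time.

*Proof.* No block contains two tails, so every plan has exactly $LN$ blocks containing a tail. Those of size two form a matching. Every other block lies in a hub. Choosing one such hub per block gives a node set that accounts for all unmatched heads and all root elements, and is therefore feasible.

Conversely, take a feasible $U$ and a matching as in (M). The matching edges and the unmatched tails form $LN$ blocks. Every remaining element lies in the hub of a node of $U$, so at most $|U|$ further blocks are needed. ∎

We call $\mathrm{pair}(W)-LN$ the *pairing bound*. It equals $|U^\star|+p$.

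**Remark 2 (Size of the gap).** Suppose that in some optimal solution of Problem 1, each $v\in U^\star$ drives $m_v$ layers. Cutting its block into $\lceil m_v/2\rceil$ pieces gives
$$p\le\sum_{v\in U^\star}\left\lfloor\frac{m_v-1}{2}\right\rfloor .$$
Hence $p=0$ for two layers, coupled or not. For three layers, $p$ is at most the number of nodes that drive all three in any one optimal solution.

Large budgets do not force a large gap. Let $(k_1,k_2,k_3)=(N/2,N/4,N/4)$, and form layer $\ell$ by letting $N-k_\ell$ fixed nodes point to all nodes. Every $k_\ell$-set is a minimum driver set of that layer. Choosing $D_2$ and $D_3$ to partition $D_1$ shows that $p=0$.

## 3 The Branched CLAP Framework

This section finds a set of at most $6p$ elements whose removal makes pairs optimal. Its results hold for arbitrary set systems.

### 3.1 Definition of a Branched CLAP

**Definition 3 (Branched CLAP).** Let $\mathcal P$ be a pair plan of $X$. A *branched CLAP* consists of a subfamily $\mathcal P'\subseteq\mathcal P$ and a plan $\mathcal Q'$ of $\bigcup\mathcal P'$ that has $|\mathcal P'|-1$ blocks, none of them a singleton. Applying it replaces $\mathcal P'$ by $\mathcal Q'$.

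An augmenting path in $H$ is an example with no large block. For two uncoupled layers with maximum layer matchings, cutting such a path at its edges inside hubs gives the segments of a CLAP in the sense of [1].

**Definition 4 (Improving Branching).** A *branching* of $X$ is a family $\mathcal T$ of disjoint blocks in $X$ consisting of one triple, two triples, or one quadruple. It is *improving* if
$$|\mathcal T|+\mathrm{pair}\Bigl(X\setminus\bigcup\mathcal T\Bigr)<\mathrm{pair}(X).$$

**Lemma 1 (Branch Type Constraint).** If a branched CLAP has large blocks, they form a branching.

*Proof.* We have $\sum_{B\in\mathcal Q'}(|B|-2)\le2|\mathcal P'|-2|\mathcal Q'|=2$, and every summand is nonnegative. ∎

### 3.2 Existence of an Improving Exchange

Exchanges that insert at most two triples and rematch the rest were used for 3-Set Cover by Duh and Fürer [16]. The following count adapts their idea to blocks of any size.

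**Theorem 1 (Branched-CLAP-or-Optimal).** For a pair plan $\mathcal P$ of $X$, the following are equivalent.

1. $\mathcal P$ has no branched CLAP.
2. $|\mathcal P|=\mathrm{pair}(X)$, and $X$ has no improving branching.
3. $|\mathcal P|=\mathrm{opt}(X)$.

In deterministic polynomial time, one can test these conditions and find an improving branching if there is one.

*Proof.* (3)⇒(2). A smaller pair plan or an improving branching would give a plan smaller than $\mathcal P$.

(2)⇒(1). Applying a branched CLAP gives a plan with $\mathrm{pair}(X)-1$ blocks. This plan must have large blocks. By Lemma 1 they form a branching, and this branching is improving.

(1)⇒(3). Suppose $\mathcal Q$ is a plan of $X$ with $|\mathcal Q|<|\mathcal P|$. Choose an inclusion-minimal $\mathcal P'\subseteq\mathcal P$ whose union meets fewer than $|\mathcal P'|$ blocks of $\mathcal Q$. It exists because $\mathcal P$ has this property, and it is nonempty.

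For each $B\in\mathcal P'$, the union of $\mathcal P'\setminus\{B\}$ meets at least $|\mathcal P'|-1$ blocks of $\mathcal Q$. So $\bigcup\mathcal P'$ meets exactly $|\mathcal P'|-1$ blocks, and each of them meets at least two members of $\mathcal P'$. Their intersections with $\bigcup\mathcal P'$ form a plan $\mathcal Q'$ as in Definition 3.

Finally, there are $O(n^6)$ branchings, and one maximum matching tests each of them. ∎

For Problem 1 with $L=2$, no branching exists. Theorem 1 then says that a pair plan is optimal exactly when $H$ has no augmenting path, which is the duplex criterion of [1].

### 3.3 Monotonic Improvement via Peeling

**Lemma 2 (Peeling).** In deterministic polynomial time one can find $Z\subseteq W$ with $|Z|\le6p$ and $\mathrm{gap}(W\setminus Z)=0$.

*Proof.* Start with $X=W$. While $X$ has an improving branching $\mathcal T$, replace $X$ by $X'=X\setminus\bigcup\mathcal T$. We have
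$$\mathrm{pair}(X')\le\mathrm{pair}(X)-|\mathcal T|-1,\qquad \mathrm{opt}(X')\ge\mathrm{opt}(X)-|\mathcal T|.$$
Each round therefore lowers the gap by at least one, and it deletes at most six elements. The final $X$ has gap zero by Theorem 1. Put $Z=W\setminus X$. ∎

## 4 The CLAP-B Algorithm

The blocks removed by peeling need not belong to an optimal plan. An optimum may distribute the elements of $Z$ differently and use large blocks far from $Z$. The second stage searches all these possibilities at once.

**Theorem 2 (Exact Completion).** Suppose we are given a set system $(W,\mathcal F)$ and a set $Z\subseteq W$ with $\mathrm{gap}(W\setminus Z)=0$. A randomized algorithm returns a plan of $W$ in time $2^{|Z|}n^{O(1)}$ and polynomial space. The plan is optimal with probability at least $1-2^{-n}$.

### 4.1 Algorithm Description

**Algorithm CLAP-B.**

1. Build $(W,\mathcal F)$ from the network.
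2. Compute $Z$ by Lemma 2.
3. If $Z=\varnothing$, take a minimum pair plan of $W$. Otherwise take the plan given by Theorem 2.
4. Convert the plan into a driver set by Proposition 1.

The next three subsections prepare the proof of Theorem 2. Fix $Z$ as in its statement.

### 4.2 From Plans to Tilings

We first eliminate singleton blocks outside $Z$. Let $M_0$ be a maximum matching of $H[W\setminus Z]$, and let $Y\subseteq W\setminus Z$ be the set it leaves unmatched. Add a new *mate* $y'$ for every $y\in Y$, and one further element $*$. Write $Y'$ for the set of mates and put
$$C=(W\setminus Z)\cup Y',\qquad Z'=Z\cup\{*\}.$$

**Definition 5 (Tiles).** The *tiles* are:

- the blocks with at least two elements, at cost 1;
- the sets $\{y,y'\}$ for $y\in Y$ and $\{z\}$ for $z\in Z$, at cost 1;
- the two-element subsets of $Y'\cup\{*\}$ and the set $\{*\}$, at cost 0.

A *tiling* of a set is a partition of it into tiles.

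**Lemma 3 (Rigidity).**

(i) The minimum cost of a tiling of $C\cup Z'$ is $\mathrm{opt}(W)$.

(ii) The set $C$ has a tiling, and every tiling of $C$ consists of pairs.

*Proof.* (i) Restricting a tiling to $W$ gives a plan whose size is the cost of the tiling.

Conversely, among the optimal plans choose one in which as many edges of $M_0$ as possible are blocks. Suppose $\{u\}$ is a block of this plan and $\{u,w\}\in M_0$. Moving $w$ into that block creates no additional block and increases the number of $M_0$-edges that are blocks, a contradiction. So all singleton blocks lie in $Y\cup Z$. Attach to each singleton in $Y$ its mate. The remaining mates and $*$ can be tiled at no cost.

(ii) The edges of $M_0$ and the pairs $\{y,y'\}$ tile $C$. No singleton tile lies in $C$, so any tiling of $C$ restricts to a plan of $W\setminus Z$ with at most $|Y|$ singletons. If this plan had a large block, its size would be less than
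$$\frac{|W\setminus Z|+|Y|}{2}=\mathrm{pair}(W\setminus Z).$$
This contradicts $\mathrm{gap}(W\setminus Z)=0$. ∎

### 4.3 The Tiling Polynomial

Let $\mathbb F$ be a field of characteristic two. Take a variable $\theta_w$ for each $w\in C\cup Z'$, and write $\theta_T=\prod_{w\in T}\theta_w$. For every tile $T$ with $|T|\le2$ and every $K\in\mathcal F$, define the *factors*
$$f_T=1+\tau^{\mathrm{cost}(T)}a_T\,\theta_T,\qquad
\tilde f_K=1+\tau\sum_{\substack{T\subseteq K\\|T|\ge3}}\ \prod_{w\in T}a_{K,w}\theta_w .$$
Here $\tau$, $a_T$ and $a_{K,w}$ are further variables. Let $F$ be the product of all factors. Let $\Phi(\tau,a)$ be the coefficient of $\theta_{C\cup Z'}$ in $F$.

**Lemma 4 (Lowest Degree).** The lowest power of $\tau$ in $\Phi$ is $\tau^{\mathrm{opt}(W)}$. The degree of $\Phi$ is at most $|W|$ in $\tau$ and at most $2n$ in $a$.

*Proof.* A term of $\Phi$ selects at most one tile from each factor, so that the selected tiles form a tiling of $C\cup Z'$. Its exponent of $\tau$ is the cost of that tiling. Different selections give different monomials in $a$, so nothing cancels.

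In a cheapest tiling, no two large tiles lie in the same $K\in\mathcal F$, since they could be merged. Such a tiling therefore arises from a selection, and Lemma 3(i) gives the first claim. The degree bounds hold because each tile of cost 1 meets $W$ and $|C\cup Z'|\le2|W|+1\le 2n$. ∎

### 4.4 The Stationary Shift

Fix values of $\tau$ and $a$ in $\mathbb F$. Put $r=|Z'|$ and
$$R=\mathbb F[\theta_z:z\in Z']\big/(\theta_z^2:z\in Z').$$
Let $I$ be the ideal of $R$ generated by the $\theta_z$. Then $I^{r+1}=0$. Since the characteristic is two, every element of $I$ has square zero.

Regard each factor $f$ as a multilinear polynomial over $R$ in the variables $\theta_w$, $w\in C$. Let $[F]\in R$ be the coefficient of $\theta_C$ in $F$. Then $\Phi(\tau,a)$ is the coefficient of $\theta_{Z'}$ in $[F]$.

For $\varphi\in I^C$ and distinct $u,w\in C$, define
$$g_w(\varphi)=\sum_f f(\varphi)\,\partial_wf(\varphi),$$
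$$Q_{uw}(\varphi)=\sum_f\Bigl(f(\varphi)\,\partial_u\partial_wf(\varphi)+\partial_uf(\varphi)\,\partial_wf(\varphi)\Bigr).$$
The sums run over all factors, and we set $Q_{ww}=0$. We call $\varphi$ *stationary* if $g_w(\varphi)=0$ for all $w\in C$. In characteristic two, the Pfaffian $\operatorname{Pf}Q$ is the sum of $\prod Q_{uw}$ over all partitions of $C$ into pairs $\{u,w\}$.

**Lemma 5 (Shift Identity).** If $\varphi\in I^C$ is stationary, then
$$[F]=\Bigl(\prod_f f(\varphi)\Bigr)\operatorname{Pf}Q(\varphi).$$

Translating variables to remove linear terms is a standard device in Berezin's calculus of fermionic integrals [17]. In general, terms of higher order still contribute after the translation. Here they cannot: translation only creates subsets of existing blocks, and Lemma 3(ii) excludes every large tile from a tiling of $C$.

Let $J$ be the symmetric $C\times C$ matrix with $J_{uw}=\tau^{\mathrm{cost}(T)}a_T$ when $T=\{u,w\}$ is a two-element tile. All its other entries are zero.

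**Lemma 6 (Existence of a Stationary Point).** Suppose $J$ is invertible. Starting from $\varphi=0$, $r$ repetitions of
$$\varphi\leftarrow\varphi+J^{-1}g(\varphi)$$
produce a stationary point in $I^C$.

**Lemma 7 (Evaluation).** If $J$ is invertible, then $\Phi(\tau,a)$ can be computed with $2^{|Z|}n^{O(1)}$ field operations, storing $n^{O(1)}$ field elements.

Lemmas 5–7 are proved in the Supplementary Materials.

### 4.5 Correctness and Time Complexity

We use the Schwartz–Zippel lemma [18]: a nonzero polynomial of degree $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$.

*Proof of Theorem 2.* Take a field of characteristic two with at least $6n^32^n$ elements, each of $O(n)$ bits. Fix $|W|+1$ distinct nonzero values of $\tau$, and choose $a$ uniformly at random.

*The optimal value.* For each fixed $\tau\ne0$, the determinant $\det J=(\operatorname{Pf}J)^2$ is a nonzero polynomial in $a$. Indeed, $C$ has a tiling by pairs, and distinct tilings give distinct monomials of the Pfaffian. If all the sampled matrices $J$ are invertible, Lemma 7 and interpolation give $\Phi(\tau,a)$ as a polynomial in $\tau$. Let $\Phi_0(a)$ be its coefficient of $\tau^{\mathrm{opt}(W)}$. By Lemma 4, the lowest nonzero coefficient identifies $\mathrm{opt}(W)$, unless $\Phi_0$ vanishes at the sampled point.

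*An optimal plan.* Go through the variables $a_{K,w}$ in a fixed order. Set each one permanently to zero if $\Phi_0$ then remains a nonzero polynomial. Test this by evaluation, keeping the sampled values of the variables not set to zero. These changes do not affect $J$.

If all tests are correct, each retained $a_{K,w}$ divides every remaining monomial of $\Phi_0$. The nonempty sets $\{w:a_{K,w}\text{ is retained}\}$ are then exactly the large tiles of a cheapest tiling. A minimum pair plan of the rest of $W$ completes them to an optimal plan. If some $J$ is singular or the procedure does not produce a plan, return a minimum pair plan of $W$.

*Error probability.* The error-free run is a fixed sequence of tests. It requires at most $n$ determinants and at most $n^2+1$ other nonzero polynomials to be nonzero at the sampled point. Each has degree at most $2n$. So the failure probability is at most
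$$\frac{2n(n^2+n+1)}{|\mathbb F|}\le2^{-n}.$$
Lemma 7 is used polynomially many times, which gives the time and space bounds. ∎

We can now state the main result.

**Theorem 3 (Exact Multiplex Control).** Consider Problem 1 or Problem 2 with any number $L\ge 2$ of layers, coupled or uncoupled, and let $p$ be the gap of the instance. CLAP-B runs in time $64^p(NL)^{O(1)}$ and polynomial space, without knowing $p$. Its output is always feasible and is optimal with probability at least $1-2^{-NL}$. If $p=0$, the algorithm is deterministic and its output is optimal.

*Proof.* We have $NL\le n=O(N^2L^2)$. Lemma 2 gives $|Z|\le6p$, and $Z$ is empty exactly when $p=0$. Apply Theorem 2 and Proposition 1. ∎

**Corollary 1 (Set Cover).** For any set system, a smallest subfamily of $\mathcal F$ covering $W$ can be found with probability at least $1-2^{-n}$ in time $64^pn^{O(1)}$. Here $p$ is the difference between $|W|-\nu(H)$ and the size of that subfamily.

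*Proof.* The minimum size of a cover is $\mathrm{opt}(W)$. Apply Lemma 2 and Theorem 2. ∎

A different choice of $Z$ recovers the type of bound given by determinantal sieving [11], [12].

**Corollary 2 (Small Additional Budgets).** For an uncoupled network, let $b=k_3+\dots+k_L+\beta$. Then $p\le b$, and either problem can be solved in time $2^b(NL)^{O(1)}$ with the error bound of Theorem 3.

*Proof.* Fix a maximum matching in each layer $\ell\ge3$. Let $Z$ consist of their unmatched heads and all root elements, so $|Z|=b$. Let $W_{12}$ consist of the tails and heads of the first two layers.

A plan of $W\setminus Z$ has $(L-2)N$ blocks containing tails of the later layers, and these blocks avoid $W_{12}$. Its other blocks induce a pair plan of $W_{12}$. Hence
$$\mathrm{opt}(W\setminus Z)\ge(L-2)N+\mathrm{pair}(W_{12}).$$
The fixed matchings and a minimum pair plan of $W_{12}$ give a pair plan of this size. So $\mathrm{gap}(W\setminus Z)=0$, and Theorem 2 applies. Also, $\mathrm{pair}(W)\le\mathrm{pair}(W\setminus Z)+b\le\mathrm{opt}(W)+b$. ∎

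## 5 Hardness Results and Analysis

The randomized Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $m$ variables in time $O(2^{\delta m})$. We use three known facts about Vertex Cover.

- It is NP-hard on graphs of maximum degree three [19].
- Under this hypothesis, it has no bounded-error $2^{o(m)}$-time algorithm on such graphs with $m$ vertices [20], [21].
- Replacing an edge by a path of three edges raises the optimum by exactly one [22].

**Theorem 4 (Limits of Exact Optimization).** With self-loops allowed, Problem 1 is NP-hard for three uncoupled layers, and Problem 2 is NP-hard for two uncoupled layers. Under randomized ETH, neither case has a bounded-error algorithm with running time $2^{o(p)}N^{O(1)}$.

*Proof.* Take a graph of maximum degree three on $m$ vertices. Replace every edge by a path consisting of two *end edges* and a *middle edge*. The resulting graph $G$ has $O(m)$ vertices, which serve as the nodes.

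*Problem 1.* Give the end edges at each original vertex distinct colors from $\{1,2,3\}$. Give each middle edge a color used by neither adjacent edge. Each color class is a matching. For an edge $\{x,y\}$ of color $\ell$, put $x\to x$ and $x\to y$ in layer $\ell$. Give a self-loop in that layer to every node incident with no edge of color $\ell$.

The heads of $x$ and $y$ compete for a single tail. So (M) holds exactly when $U$ is a vertex cover of $G$.

*Problem 2.* At each original vertex, place up to two end edges in class 1 and the third, if present, in class 2. Place a middle edge in class 1 if both adjacent edges are in class 2, and in class 2 otherwise. Each class is a disjoint union of paths with at most two edges. Add a node $x_0$, and build layer $\ell$ from class $\ell$ as follows.

- For a path $xy$, add $x\to y$ and $y\to x$.
- For a path $xyz$, add $x\to y$, $y\to x$ and $x\to z$.
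- For a vertex $v$ of $G$ on no edge of the class, add $v\to v$ and $x_0\to v$.

The node $x_0$ has no incoming edge and must be selected. On each path, (A) requires $U$ to meet $\{x,y\}$. On a path $xyz$, (M) requires $U$ to meet $\{y,z\}$. There are no other constraints. The feasible sets are therefore the vertex covers of $G$ with $x_0$ added.

In both constructions, $p\le|W|=O(m)$. The claims follow from the three facts above. ∎

## 6 Discussion

### 6.1 Summary of Contributions and Positioning

The duplex problem of Zheng and Zhang [1] lies in the case $p=0$ of Theorem 3. That case can be recognized and solved deterministically for every number of layers. Randomized polynomial time extends to $p=O(\log(NL))$, and the dependence on $p$ is optimal up to the constant in the exponent under randomized ETH.

**Distinction from sieving.** Bounds of the type in [11], [12] are exponential in the budgets of the additional layers. The gap never exceeds their sum in Problem 1, and it can be zero while that sum is linear in $N$ (Corollary 2 and Remark 2).

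**Distinction from triangle packing.** The parameterization is in the spirit of [14]. The stationary shift handles blocks of every size, with a single-exponential running time whose base does not depend on $L$.

### 6.2 Implications and Limitations

For $p>0$, the algorithm has a small probability of error and produces no optimality certificate. It treats unit node costs only. The gap can be linear in $N$, and then the running time is exponential. The polynomial factor is large, and we report no experiments.

Two simple reductions can lower the exponent. First, if a copy of $v$ has no incoming edge, then every plan has a block inside $K_v$. Deleting $K_v$ lowers $\mathrm{opt}$ by exactly one and $\mathrm{pair}$ by at least one, so the gap does not grow. Second, the components of the remaining graph $H$ can be solved separately. Only the largest gap of a component then enters the exponent.

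### 6.3 Future Work

We do not know whether Theorem 3 can be derandomized, or how far the base 64 can be reduced. It would also be useful to measure the gap of empirical multiplex networks after the two reductions above.

## Appendix: Supplementary Materials

### A.1 Proof of the Shift Identity (Lemma 5)

Work in the ring
$$S=R[\theta_w:w\in C]\big/(\theta_w^2:w\in C).$$
It is a free $R$-module with basis $\{\theta_T:T\subseteq C\}$. Passing to $S$ does not change the coefficient of $\theta_C$.

*Translation preserves the top coefficient.* Since $\varphi_w\in I$, we have $(\theta_w+\varphi_w)^2=0$. The substitution $\theta_w\mapsto\theta_w+\varphi_w$ is thus an $R$-algebra endomorphism of $S$. It sends $\theta_T$ to $\theta_T$ plus an $R$-linear combination of the $\theta_{T'}$ with $T'\subsetneq T$. Hence
$$[F]=\Bigl[\prod_f f(\theta+\varphi)\Bigr].\tag{1}$$

*Each translated factor splits.* For a factor $f$, let $C_f\subseteq C$ index the variables $\theta_w$, $w\in C$, that occur in it. Since $f(\varphi)\in1+I$, we have $f(\varphi)^2=1$. So $f(\varphi)f(\theta+\varphi)$ has constant term 1, and in $S$ we can write
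$$f(\varphi)f(\theta+\varphi)=\prod_{\varnothing\ne T\subseteq C_f}(1+c_{f,T}\theta_T),\qquad c_{f,T}\in R.\tag{2}$$
Indeed, the coefficient of $\theta_T$ on the right is $c_{f,T}$ plus a polynomial in the $c_{f,T'}$ with $T'\subsetneq T$. The coefficients can therefore be chosen by induction on $|T|$. Set $c_{f,T}=0$ when $T\not\subseteq C_f$.

Comparing terms of degrees one and two gives
$$c_{f,\{w\}}=f(\varphi)\,\partial_wf(\varphi),$$
$$c_{f,\{u,w\}}=f(\varphi)\,\partial_u\partial_wf(\varphi)+\partial_uf(\varphi)\,\partial_wf(\varphi).$$
The second formula uses $f(\varphi)^2=1$ and characteristic two.

*Only pairs contribute.* For nonempty $T$, we have $(1+c\theta_T)(1+c'\theta_T)=1+(c+c')\theta_T$ in $S$. Put $c_T=\sum_fc_{f,T}$. Multiplying (2) over all factors and using $f(\varphi)^2=1$ again yields
$$\prod_ff(\theta+\varphi)=\Bigl(\prod_ff(\varphi)\Bigr)\prod_{\varnothing\ne T\subseteq C}(1+c_T\theta_T).\tag{3}$$

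Here $c_{\{w\}}=g_w(\varphi)=0$ and $c_{\{u,w\}}=Q_{uw}(\varphi)$. If $c_T\ne0$, then $T$ has at least two elements and lies in some $C_f$. Each $C_f$ is contained in a member of $\mathcal F$ or in a tile of size at most two. In both cases, $T$ is a tile.

The coefficient of $\theta_C$ in the last product of (3) is thus a sum over tilings of $C$. By Lemma 3(ii), all these tilings consist of pairs, so the sum is $\operatorname{Pf}Q(\varphi)$. Together with (1), this proves the identity. ∎

### A.2 Existence of a Stationary Point (Lemma 6)

No singleton tile lies in $C$. Modulo $I$, therefore, no factor has a linear term in a variable $\theta_w$ with $w\in C$. Thus, for every $\varphi\in I^C$,
$$f(\varphi)\in1+I,\qquad\partial_wf(\varphi)\in I.$$
In particular, $g(0)\in I^C$.

Let $\delta\in(I^j)^C$ with $j\ge1$. Products of two entries of $\delta$ lie in $I^{j+1}$. Expanding the multilinear polynomials modulo $I^{j+1}$ gives
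$$f(\varphi+\delta)\equiv f(\varphi),$$
$$\partial_wf(\varphi+\delta)\equiv\partial_wf(\varphi)+\sum_{u\ne w}\partial_u\partial_wf(\varphi)\,\delta_u.$$

Modulo $I$, the value $f(\varphi)\,\partial_u\partial_wf(\varphi)$ is the coefficient in $\mathbb F$ of the monomial $\theta_u\theta_w$ in $f$. The factors $\tilde f_K$ have no monomial of degree two, so these coefficients sum to $J_{wu}$. Consequently,
$$g(\varphi+\delta)\equiv g(\varphi)+J\delta\pmod{I^{j+1}}.$$

If $g(\varphi)\in(I^j)^C$, then $\delta=J^{-1}g(\varphi)$ also lies in $(I^j)^C$. With this choice, the right side is $2g(\varphi)=0$. Each update therefore keeps $\varphi$ in $I^C$ and moves $g$ into the next power of $I$. After $r$ updates, all entries of $g$ lie in $I^{r+1}=0$. ∎

### A.3 Evaluation in Polynomial Space (Lemma 7)

We first show that polynomially many additions and multiplications in $R$ suffice to compute $[F]$.

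For $K\in\mathcal F$, put $x_w=a_{K,w}\theta_w$. Then
$$\tilde f_K=1+\tau\Bigl(\prod_{w\in K}(1+x_w)-1-\sum_{w\in K}x_w-\sum_{\{u,w\}\subseteq K,\ u\ne w}x_ux_w\Bigr).$$
So every factor can be evaluated with polynomially many operations. The same holds for its first and second derivatives: for a multilinear polynomial, $\partial_wf$ is the difference of its values at $\theta_w=1$ and $\theta_w=0$.

The matrix $J^{-1}$ has entries in $\mathbb F$ and is computed beforehand. Pfaffians over a commutative ring can be computed with polynomially many ring operations and no division [23]. Lemmas 5 and 6 therefore give a polynomial-size arithmetic circuit that computes $[F]$ in $R$. Its constants lie in $\mathbb F$, and its inputs are the $\theta_z$ with $z\in Z'$.

Let $\Psi\in\mathbb F[\theta_z:z\in Z']$ be the polynomial computed by the same circuit without reducing squares. Its image in $R$ is $[F]$, so its coefficient of $\theta_{Z'}$ is $\Phi(\tau,a)$.

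We extract this coefficient by the usual inclusion–exclusion sieve. For $T\subseteq Z'$, obtain $\Psi_T(\varepsilon)$ by setting $\theta_z=\varepsilon$ for $z\in T$ and $\theta_z=0$ otherwise. Then
$$\Phi(\tau,a)=\sum_{T\subseteq Z'}\bigl(\text{coefficient of }\varepsilon^r\text{ in }\Psi_T\bigr).$$
Indeed, a monomial of degree $r$ in $s$ distinct variables is counted $2^{r-s}$ times. In characteristic two, only $\theta_{Z'}$ survives.

Each summand is obtained by running the circuit in $\mathbb F[\varepsilon]/(\varepsilon^{r+1})$, which takes polynomially many field operations. The $2^r=2^{|Z|+1}$ summands are computed one after another in the same space. ∎

## References

[1] H. Zheng and X. Zhang, "Optimized control of duplex networks," arXiv:2509.21767, 2025.

[2] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[3] R. W. Shields and J. B. Pearson, "Structural controllability of multiinput linear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

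[4] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[5] S. Pequito, S. Kar, and A. P. Aguiar, "A structured systems approach for optimal actuator-sensor placement in linear time-invariant systems," arXiv:1210.6724, 2012.

[6] A. Olshevsky, "Minimum input selection for structural controllability," arXiv:1407.2884, 2014.

[7] G. Menichetti, L. Dall'Asta, and G. Bianconi, "Control of multilayer networks," *Sci. Rep.*, vol. 6, 2016.

[8] N. Harvey, D. Karger, V. Mirrokni, V. Savova, and L. Peshkin, "Matroids hitting sets and unsupervised dependency grammar induction," arXiv:1705.08992, 2017.

[9] P. Tong, E. L. Lawler, and V. V. Vazirani, "Solving the weighted parity problem for gammoids by reduction to graphic matching," in *Progress in Combinatorial Optimization*, 1984.

[10] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

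[11] A. Björklund, "Exact covers via determinants," in *Proc. STACS*, 2010.

[12] E. Eiben, T. Koana, and M. Wahlström, "Determinantal sieving," in *Proc. SODA*, 2024.

[13] G. Gutin, M. Jones, and A. Yeo, "Kernels for below-upper-bound parameterizations of the hitting set and directed dominating set problems," *Theor. Comput. Sci.*, vol. 412, 2011.

[14] E. Eiben, T. Koana, and M. Wahlström, "FPT algorithms over linear delta-matroids with applications," arXiv preprint, 2025.

[15] J. Edmonds, "Paths, trees, and flowers," *Canad. J. Math.*, vol. 17, 1965.

[16] R.-C. Duh and M. Fürer, "Approximation of $k$-set cover by semi-local optimization," in *Proc. STOC*, 1997.

[17] F. A. Berezin, *The Method of Second Quantization*. Academic Press, 1966.

[18] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[19] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, vol. 1, 1976.

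[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[21] D. S. Johnson and M. Szegedy, "What are the least tractable instances of max independent set?" in *Proc. SODA*, 1999.

[22] S. Poljak, "A note on stable sets and colorings of graphs," *Comment. Math. Univ. Carolin.*, vol. 15, 1974.

[23] M. Mahajan, P. R. Subramanya, and V. Vinay, "The combinatorial approach yields an NC algorithm for computing Pfaffians," *Discrete Appl. Math.*, vol. 143, 2004.
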